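# Tight Bounds on the Strength of Linear Formulations for Single Delay Management

Claude

*Autonomous unpublished manuscript*

The Delay Management Problem asks which vehicles should wait for a late feeder so that the total delay of the passengers is minimum. Its integer programming models have been strengthened repeatedly, without a known limit on what strengthening can achieve. We determine this limit in the worst case, up to an absolute constant.

Assume integer data, an initial delay $D$, a period $T\ge D$, and passenger routes with at most $k$ transfers and at most $S$ units of slack, where $k,D,S\ge1$. Let $\Phi=\min\{kD,\ kS+\sqrt{kT}\}$. We show that the known cover cuts bring the integrality gap down to at most $3\Phi$. Conversely, for all fixed $k,D,T,S$ there are $\gamma>0$ and networks of arbitrarily large size $n$ on which every linear formulation with at most $2^{n^\gamma}$ inequalities, chosen independently of the passenger numbers, has gap at least $\Phi/64$. No complexity assumption is needed.

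For $S\ge D$ the best gap lies between $kD$ and $kD+D/T$. If the Unique Games Conjecture holds and P ≠ NP, so does the best ratio of any polynomial-time algorithm. Under the same assumptions, for fixed $k$ and any $S$, rounding the cover cuts is optimal up to a factor $O(\log^2 2T)$.

*Key words:* Delay Management; Integrality Gap; Extended Formulations; Hardness of Approximation

## Introduction

When a vehicle runs late, the operator must decide whether the connecting services wait. Waiting passes the delay on to other passengers. Not waiting costs the transferring passengers a full period. Timetables contain slack that absorbs part of a delay along the way, so the effect of one decision depends on many others.

We consider the *Delay Management Problem* (DMP) of Schöbel (2001). There is one initial delay $D$, known in advance, routes are fixed, and capacities are ignored. A passenger who misses a connection is charged the period $T$, and any other passenger is charged the delay at the destination. The sum of the charges is to be minimized.

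Mixed integer models for DMP are given by Schöbel (2001, 2007) and Heilporn et al. (2008). De Giovanni et al. (2014) derive cover cuts for them. Dal Sasso et al. (2019) tighten both the coefficients and the cuts, and observe that the relaxation then solves most of their instances from the Brussels network. Their work leaves two questions open: what do the cuts guarantee, and could other cuts or additional variables guarantee more?

On the complexity side, Gatto et al. (2004) solve the case with no slack and two transfers by a minimum cut, and Gatto et al. (2005) prove several restricted variants NP-complete. We know of no published approximation threshold for DMP. The closest results concern two other problems. For length-bounded cuts, Baier et al. (2010) study integrality gaps, Lee (2017) proves Unique Games hardness linear in the length bound, and Chlamtáč and Kolman (2020) improve the constant of the approximation. For the discrete time-cost tradeoff problem, see Skutella (1998), Svensson (2013) and Daboul et al. (2020). DMP differs from both in that one passenger pays once for several missed connections, and pays for being late even when none is missed. These two features produce the factor $k$ and the term $\sqrt{kT}$ in

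$$\Phi=\min\{kD,\ kS+\sqrt{kT}\}.$$

This paper answers both questions in the worst case. Section 1 recalls the models and shows that, without cuts, their gap is between $kD$ and $kD+D/T$ for every $S$. Section 2 proves that the cover cuts have gap at most $3\Phi$, and gives a compact formulation and an algorithm with this guarantee. Section 3 constructs two families of difficult instances. Section 4 derives from them the main result: on suitable networks, no formulation of size $2^{n^\gamma}$ that is independent of the passenger numbers has gap below $\Phi/64$. For example, when $k=S=1$ and $D=T$, the cuts reduce the gap from order $T$ to order $\sqrt T$, and no such formulation reduces its order further. Section 5 treats arbitrary polynomial-time algorithms under the Unique Games Conjecture, and Section 6 concludes.

## 1. Basic formulations and valid inequalities

A *network* consists of an acyclic graph $(K,A^R\cup A^C)$ of arrival events, a set $P$ of passenger paths, and integers $1\le D\le T$. The direct-ride arcs $A^R$ form node-disjoint paths, called *vehicles*, and $A^C$ contains the connection arcs. Each arc has an integer slack $s_{ij}\ge0$. We write $s(q)$ for the total slack of a path $q$, and $v_p$ for the last node of $p\in P$. The initial delay occurs at node 1.

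The network has *type* $(k,D,T,S)$ if every $p\in P$ has at most $k$ connection arcs and $s(p)\le S$. Throughout, $k$ and $S$ are positive integers. An *instance* adds rational passenger numbers $c_p\ge0$, also called weights.

A *schedule* is a vector $d\in\{0,\dots,D\}^K$ with $d_1=D$ and $d_j\ge d_i-s_{ij}$ on $A^R$. It *misses* $(i,j)\in A^C$ if $d_j<d_i-s_{ij}$. We set $(y_p,u_p)=(1,0)$ if $p$ contains a missed arc, and $(y_p,u_p)=(0,d_{v_p})$ otherwise. DMP asks for the minimum, denoted OPT, of

$$\sum_{p\in P}c_p\,(Ty_p+u_p).\tag{1}$$

A *formulation* for a network is a linear system, in $y$, $u$ and any additional variables, whose projection contains the vector $(y,u)$ of every schedule. It may depend on the network in any way, but not on $c$. Its *size* is its number of inequalities. Its *gap* is the least $\rho\ge1$ such that, for all $c\ge0$, OPT is at most $\rho$ times the minimum of (1) over the system.

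The basic big-M formulation has $d,u\ge0$, $0\le y\le1$, $d_1\ge D$ and

$$\begin{aligned}
d_j&\ge d_i-s_{ij} &&(i,j)\in A^R,\\
d_j&\ge d_i-s_{ij}-Dy_p &&p\in P,\ (i,j)\in A^C\text{ on }p,\\
u_p&\ge d_{v_p}-Dy_p &&p\in P.
\end{aligned}\tag{2}$$

Model MILP1′ of Dal Sasso et al. (2019), written with $z_p=1-y_p$, is at least as strong. It replaces the coefficient $D$ by bounds computed from the largest delay that can reach each node.

For the cover cuts, take $p\in P$ and a path $q$ from node 1 to $v_p$ with $s(q)<D$. For each connection arc $e$ of $q$, choose a passenger path $p(e)$ containing $e$. The cut of De Giovanni et al. (2014) is

$$u_p\ge\big(D-s(q)\big)\Big(1-y_p-\sum_{e}y_{p(e)}\Big).\tag{3}$$

The inequalities (34) of Dal Sasso et al. (2019) count each passenger path only once in the last factor. They also use slacks that are no larger, and omit only dominated paths $q$. Hence they imply (3).

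**PROPOSITION 1.** *The worst gap of* (2) *over networks of type $(k,D,T,S)$ lies in $[kD,\ kD+D/T]$. The same holds for MILP1′.*

*Proof.* The upper bound is a rounding in the spirit of Skutella (1998). Take a solution of (2) and truncate $d$ at $D$, which preserves feasibility. For $\theta$ uniform in $[0,1)$, the values $\lfloor d_i+\theta\rfloor$ form a schedule. It misses each connection of $p$ with probability at most $Dy_p$, and its expected delay at $v_p$ is at most $u_p+Dy_p$. So a passenger on $p$ pays at most $(kD+D/T)Ty_p+u_p$ in expectation.

For the lower bound, join node 1 to a node $a$ by a direct-ride arc of slack $D-1$. All other arcs have zero slack. A path of weight 1 uses $k$ connections $a\to e_1\to\dots\to e_k$, and a path of weight $T$ is a single direct-ride arc into $e_k$. Thus $\mathrm{OPT}\ge T$.

Add connections $(1,b)$ and $(b,a)$, each a passenger path of weight zero with $y=1$. They ensure that MILP1′ keeps the coefficient $D$ at $a$ and at every $e_i$. Take $d_b=0$, $d_a=1$, $d_{e_i}=1-i/k$ and $u=0$, with $y=1/(kD)$ on the first path and $y=0$ on the second. This fractional solution costs $T/(kD)$. □

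## 2. The strength of the cover cuts

### 2.1. A compact formulation

For $i\in K$ and $t=1,\dots,D$, let $x_i^t\in[0,1]$ represent the statement $d_i\ge t$. With $u\ge0$ and $0\le y\le 1$, consider

$$x_1^t=1,\qquad x_i^1\ge x_i^2\ge\dots\ge x_i^D,\tag{4}$$

$$x_j^{t-s_{ij}}\ge x_i^t\qquad (i,j)\in A^R,\ t>s_{ij},\tag{5}$$

$$x_j^{t-s_{ij}}\ge x_i^t-y_p\qquad p\in P,\ (i,j)\in A^C\text{ on }p,\ t>s_{ij},\tag{6}$$

$$u_p\ge t\,(x_{v_p}^t-y_p)\qquad p\in P.\tag{7}$$

Every schedule satisfies these constraints. Their number is polynomial in $D$ and in the size of the network.

**LEMMA 1.** *If $u\ge0$ and $0\le y\le1$ satisfy all cuts* (3)*, then $(y,u)$ extends to a solution of* (4)–(7).

*Proof.* Give length zero to direct-ride arcs. Give a connection arc $e$ the length $\min_{p\ni e}y_p$, which is infinite if no passenger path uses $e$. Let $\Delta_i^t$ be the least length of a path from 1 to $i$ with slack at most $D-t$, and set $x_i^t=\max\{0,1-\Delta_i^t\}$.

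Constraints (4) are immediate, and (5) and (6) follow by appending an arc to a path. Constraint (7) is trivial if $x_{v_p}^t\le y_p$. Otherwise it follows from (3), applied to a path attaining $\Delta_{v_p}^t$. □

### 2.2. Rounding

Write $H_m=1+1/2+\dots+1/m$.

**THEOREM 1.** *On networks of type $(k,D,T,S)$, formulation* (4)–(7) *has gap at most*

$$\min\big\{kD+D/T,\ \ 3(kS+\sqrt{kT})\big\}\le3\Phi.$$

*The same bound holds for* (2) *and MILP1′ once the cover cuts are added. A schedule within this factor of OPT can be computed deterministically in time polynomial in $D$ and the input size.*

*Proof.* Take a solution of (4)–(7). Draw $\theta$ uniformly from $(0,1]$ and set $d_i=|\{t:x_i^t\ge\theta\}|$. By (4) and (5), this is a schedule. Fix $p$ and write $y=y_p$, $u=u_p$. By (7),

$$\mathbb E\,d_{v_p}=\sum_t x_{v_p}^t\le Dy+H_Du.\tag{8}$$

If a connection $(i,j)$ of $p$ is missed while $d_i=t$, then $t>s_{ij}$ and $x_j^{t-s_{ij}}<\theta\le x_i^t$. By (6), this has probability at most $y$. There are at most $kD$ choices of the connection and of $t$. Together with (8) and $H_D\le kD$, this gives the first bound.

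For the second bound, we charge connections missed at a large delay to $u$. Let $J=\lceil\sqrt{T/k}\,\rceil$. Connections missed with $d_i<S+J$ have total probability at most $k(S+J-1)y$.

Suppose $S+J\le D$, and let $i$ be any node of $p$. Applying (4)–(6) along $p$ from $i$ to $v_p$, and then (7), gives

$$x_i^{S+J}\le x_{v_p}^J+ky\le(k+1)y+u/J.$$

All nodes use the same $\theta$. Hence the right side bounds the probability that any node of $p$ has delay $S+J$ or more. If $S+J>D$, this event is empty.

So $p$ contains a missed arc with probability at most $(k(S+J)+1)y+u/J$. By (8), its expected cost is at most

$$\big(k(S+J)+2\big)\,Ty+\big(T/J+H_D\big)\,u.$$

Both coefficients are at most $3(kS+\sqrt{kT})$, because $kJ\le\sqrt{kT}+k$ and $H_D\le2\sqrt T$.

Lemma 1 transfers the bounds to the cover cuts. The algorithm solves (4)–(7) and tries the at most $D|K|$ distinct thresholds. □

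The proof also applies to several initial delays $D_i\le D$: it suffices to impose $x_i^t=1$ for $t\le D_i$.

## 3. Two families of difficult instances

A *system* consists of finitely many variables over a finite domain and finitely many constraints. A constraint $C$ has a weight $W_C\ge0$ and a nonnegative cost function $\psi_C$ of a tuple of distinct variables. We write opt for the least total weighted cost of an assignment.

A *local solution* gives a probability distribution to each variable. It also gives each constraint a joint distribution of its variables, with those marginals. Its *value* is $\sum_CW_C\,\mathbb E\psi_C$.

Our local solutions are built from *ramps*. Given positive integers $L$ and $w$, let $N=L+w-1$. For a *phase* $\phi\in\{0,\dots,w-1\}$ and $a=0,\dots,N$, put

$$\lambda_a(\phi)=\min\{L,\ \max\{0,\ L-a+\phi\}\}.$$

As $a$ grows, $\lambda_a(\phi)$ falls from $L$ to $0$ in steps of $0$ or $1$. Moreover,

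$$\lambda_{a+1}(\phi+1)=\lambda_a(\phi)\qquad\text{for }\phi<w-1.\tag{9}$$

Thus a passenger who transfers to the next phase, modulo $w$, can miss the connection only when $\phi=w-1$. Cyclic phases are used in a similar way by Svensson (2013) and Lee (2017).

### 3.1. Abundant slack

An *order system* has domain $\{0,\dots,L\}$. Each constraint lists $\ell\le k$ pairs of variables $(\alpha_1,\beta_1),\dots,(\alpha_\ell,\beta_\ell)$. It costs 1 if $\alpha_i>\beta_j$ for some $i\le j$, and 0 otherwise. When $\ell=1$ we also allow $\alpha_1=L$, or $\alpha_1=\max\{X-1,0\}$ for a variable $X$, or $\beta_1=0$.

**LEMMA 2.** *For all $k,L\ge1$ and $\varepsilon>0$, there are $c>0$ and an order system with a rational local solution of value at most $c$ and with $\mathrm{opt}\ge(kL-\varepsilon)c$.*

*Proof.* Take variables $X_0,\dots,X_N$. Constraints of weight 1 penalize $X_0<L$, $X_N>0$ and $X_{a+1}<X_a-1$.

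Consider each tuple in $\{0,\dots,N-1\}^k$ whose entries pairwise differ by at least 2. Sort it as $a_1>\dots>a_k$, and add a constraint of weight $N^{-k}$ with pairs $(X_{a_i},X_{a_i+1})$.

Let $\phi$ be uniform. In the constraints of weight 1, use $X_a=\lambda_a(\phi)$, which costs nothing. In the others, use $X_{a_i}=\lambda_{a_i}(\phi)$ and $X_{a_i+1}=\lambda_{a_i+1}(\phi+1\bmod w)$. The marginals agree. By (9) and the order of the $a_i$, the cost is zero unless $\phi=w-1$. So the value is at most $c=1/w$.

An assignment of cost below 1 has at least $L$ indices $a$ with $X_a>X_{a+1}$. Fix $L$ of them. For large $w$, at least $kL(N-L-3k)^{k-1}$ of our tuples contain exactly one of these indices, and all their constraints are violated. Hence $\mathrm{opt}\ge(kL-o(1))/w$ as $w\to\infty$. □

Order systems may be cyclic, whereas networks are not. The next lemma, proved in Appendix B, resolves this by repeating the system over time.

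**LEMMA 3.** *Let $L\le\min\{D,S\}$ and $M\ge1$. From the $n$ variables and the constraints of an order system, one can build a network of type $(k,D,T,S)$ and a map from assignments to schedules. The construction takes time polynomial in $M$ and the size of the system, and every path has $O(kM)$ arcs. For all constraint weights, of total $W$, one can compute passenger numbers such that:*

*(i) the schedule of an assignment costs exactly $T$ times as much as the assignment;*

*(ii) $\mathrm{OPT}/T\ge\max\{(1-nL/M)\,\mathrm{opt},\ \ \mathrm{opt}-2kLW/M\}$.*

### 3.2. Scarce slack

Lemma 3 uses very heavy passenger paths, which cost nothing because their slack absorbs every delay. When $S<L$, such paths would dominate the objective. The following *ramp instance* avoids them. It has parameters $L\le D$, $w$, $h$, $m\le\lceil k/2\rceil$ and $g\ge2$.

Node 1 is joined to a node $o$ by a direct-ride arc of slack $D-L$. There are $G=m^h$ *groups*, identified from left to right with the leaves of a complete $m$-ary tree of height $h$. Each group has $g$ vehicles, indexed by $\mathbb Z_g$. Each vehicle has stops $0,\dots,N$, joined by arcs of slack 1. All connection arcs have zero slack.

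The *crossing* $(a,e)$ of a group is the connection from stop $a$ of vehicle $e$ to stop $a+1$ of vehicle $e+1$. There are three kinds of passenger paths.

- For each vehicle in a group, the connection from $o$ to its stop 0 is a path of weight $1/(gG)$.
- For each vehicle in a group, its last arc is a path of weight $T/(gG)$.
- The *through paths* have total weight 1, distributed as follows. Choose a uniform depth in $\{0,\dots,h-1\}$ and a uniform tree node at that depth. Independently choose a uniform leaf $j_i$ below its $i$-th child, for $i=1,\dots,m$. Draw $m$ independent uniform pairs $(a,e)$ and sort them so that $a_1\ge\dots\ge a_m$. The path uses crossing $(a_i,e_i)$ of group $j_i$ for each $i$ in turn, and consecutive crossings are joined by a connection arc.

Ordering the stops by group and then by number shows that the graph is acyclic. A through path has $2m-1\le k$ connections and visits $2m$ distinct vehicles. So the network has type $(k,D,T,1)$.

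Setting $d_o=L$ is always optimal. We may therefore view the instance as a system with the same optimum. Its variables are the vehicles of the groups, its domain is the set of feasible delay sequences in $\{0,\dots,D\}^{N+1}$, and its constraints are the passenger paths.

Call a group *good* in a schedule if all its vehicles have delay at least $L$ at stop 0 and delay 0 at stop $N$. If a fraction $\beta$ of the groups is not good, the first two kinds of paths cost at least $T\beta/g$.

**LEMMA 4.** *At least $L$ crossings of a good group are missed.*

*Proof.* Consider the sum of the $g$ delays at stop $a$. It falls from at least $gL$ to 0, by at most $g$ per step. So it strictly decreases in at least $L$ steps. In a step with no missed crossing, it cannot decrease. □

**LEMMA 5.** *If $T\ge k$, there are $c>0$ and a ramp instance with a rational local solution of value at most $c$ and with $\mathrm{opt}\ge c\,\min\{kD,\sqrt{kT}\}/60$.*

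*Proof.* Take $g=2$, $m=\lceil k/2\rceil$, $L=\min\{D,\lfloor\sqrt{T/k}\rfloor\}$ and $w=mL$. The height $h$ is fixed below.

Give each vehicle the ramp of a uniform phase. On a through path, give one common phase $\phi$ to the tails of all its crossings, and phase $\phi+1\bmod w$ to their heads. By (9) and the sorting, no connection is missed unless $\phi=w-1$. All delays in the groups are at most $L$, and $mL^2\le T$. Hence the value is at most

$$T/w+2L\le 3T/(mL)=:c.$$

Now fix a schedule. Colour each group by the delay sequences of its two vehicles. The number $Z$ of possible colours does not depend on $h$. Let $\mu_\nu$ be the distribution of colours below a tree node $\nu$.

We use a martingale argument, as in Drucker (2013). Along a random root-to-leaf path, $\mu_\nu$ is a martingale of Euclidean norm at most 1. Its expected squared increments therefore sum to at most 1. For the random node $\nu$ of a through path, with children $\nu_1,\dots,\nu_m$, the Cauchy–Schwarz inequality gives

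$$\mathbb E\sum_i\|\mu_{\nu_i}-\mu_\nu\|_1\le m\sqrt{Z/h}.$$

Choose $h$ so that this is at most $0.02$. Up to that error in probability, we may treat the colours of $j_1,\dots,j_m$ as independent samples from $\mu_\nu$. The sorting then has no effect on whether some crossing is missed.

Let $\beta_\nu$ be the fraction of groups below $\nu$ that are not good. By Lemma 4 and $N\le2mL$, each of the $m$ independent trials gives a missed crossing with probability at least

$$(1-\beta_\nu)\frac{L}{2N}\ge\frac{1-\beta_\nu}{4m}.$$

Some trial does so with probability at least $1-e^{-(1-\beta_\nu)/4}\ge0.22(1-\beta_\nu)$. Since $\mathbb E\beta_\nu=\beta$, the schedule costs at least

$$T\big(\beta/2+0.22(1-\beta)-0.02\big)\ge T/5.$$

Therefore $\mathrm{opt}/c\ge mL/15\ge kL/30$. Finally, $kL\ge\frac12\min\{kD,\sqrt{kT}\}$. □

## 4. Limits of linear formulations

The *blow-up* $\mathcal X[n]$ of a system $\mathcal X$ has $n$ copies of each variable. It has one copy of each constraint for every choice of copies of its variables. A *weighting* $W$ divides each weight $W_C$ among the copies of $C$. We write $\mathrm{cost}_W$ for the resulting objective and $\mathrm{opt}(W)$ for its minimum.

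**PROPOSITION 2.** *Let $\mathcal X$ have a rational local solution of value at most $c$, and let $\varepsilon>0$ satisfy $c+2\varepsilon\le\mathrm{opt}(\mathcal X)$. There is $\gamma>0$ such that the following holds for infinitely many $n$. Let $\mathcal F$ be a family of nonnegative functions on the assignments of $\mathcal X[n]$. If the conic hull of $\mathcal F$ contains $\mathrm{cost}_W-(c+\varepsilon)$ for every weighting with $\mathrm{opt}(W)\ge\mathrm{opt}(\mathcal X)-\varepsilon$, then $|\mathcal F|\ge2^{n^\gamma}$.*

Ghosh and Tulsiani (2018) transfer gaps of local solutions to $\Omega(\log n/\log\log n)$ rounds of the Sherali–Adams hierarchy, which excludes formulations of polynomial size. Our proof, in Appendix A, reaches size $2^{n^\gamma}$. It combines the local Gaussian distributions of Charikar et al. (2009), the permuted tuples of Raghavendra and Steurer (2010), and the lifting theorem of Kothari et al. (2017).

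Let $|\mathcal N|$ be the total number of nodes, arcs and passenger paths of a network $\mathcal N$.

**THEOREM 2.** *Fix positive integers $k,S$ and $D\le T$, and let $\varepsilon>0$. There are $\gamma>0$ and arbitrarily large networks $\mathcal N$ of type $(k,D,T,S)$ for which every formulation of size at most $2^{|\mathcal N|^\gamma}$ has gap at least*

$$\max\big\{k\min\{D,S\}-\varepsilon,\ \ \Phi/64\big\}.$$

*Proof.* Call this bound $\rho$. We may assume $\rho>1$. Put $A=k\min\{D,S\}$ and $B=\min\{kD,\sqrt{kT}\}$, so that $\Phi\le A+B$.

Lemma 2 with $L=\min\{D,S\}$ gives ratios $\mathrm{opt}/c$ arbitrarily close to $A$. If $T\ge k$, Lemma 5 gives the ratio $B/60$. If $T<k$, then $B\le A$. Since $\max\{A,B/60\}\ge\Phi/61$, one of these systems, say $\mathcal X$, has $\mathrm{opt}(\mathcal X)>\rho c$. Choose $\delta>0$ with

$$\mathrm{opt}(\mathcal X)-2\delta\ge\rho\,(c+\delta).$$

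We turn $\mathcal X[n]$ into a network $\mathcal N$ of size polynomial in $n$. If $\mathcal X$ is a ramp instance, each copy of a variable is a vehicle and each copy of a constraint is a passenger path. If $\mathcal X$ is an order system of total weight $W_0$, we apply Lemma 3 with the constant $M=\lceil2kLW_0/\delta\rceil$ and divide the passenger numbers by $T$.

In both cases, every assignment has a schedule. Every weighting $W$ has passenger numbers under which this schedule costs $\mathrm{cost}_W$, and under which $\mathrm{OPT}\ge\mathrm{opt}(W)-\delta$.

Suppose a formulation for $\mathcal N$ has $R$ inequalities and gap at most $\rho$. For each assignment, fix a feasible point that projects to the vector $(y,u)$ of its schedule. The slacks of the inequalities at these points define $R$ nonnegative functions of the assignment.

If $\mathrm{opt}(W)\ge\mathrm{opt}(\mathcal X)-\delta$, the minimum of (1) over the formulation is at least $c+\delta$. By linear programming duality, $\mathrm{cost}_W-(c+\delta)$ is then a nonnegative combination of the $R$ functions and the constant 1. Proposition 2 gives $R+1\ge2^{n^\gamma}$ for infinitely many $n$. Decreasing $\gamma$ completes the proof. □

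In these networks, the number of arcs on a path is bounded independently of $n$. There are thus only polynomially many cover cuts, and Theorem 2 applies to MILP1′ with all the inequalities of Dal Sasso et al. (2019). By Theorem 1, its worst gap is $\Theta(\Phi)$.

## 5. Limits of polynomial-time algorithms

This section assumes the Unique Games Conjecture (UGC) of Khot (2002). A proof has been announced by OpenAI (2026), but we keep it as a hypothesis. We use two published results, stated here for minimization.

**PROPOSITION 3 (Ene et al. 2013; see also Chekuri and Madan 2017).** *Let $\Psi$ be a finite set of cost functions with values in $[0,1]$ that contains the indicator of $X\ne Y$. Suppose some system over $\Psi$ has optimum $s$ and a local solution of value at most $c>0$. Under UGC, it is NP-hard to approximate systems over $\Psi$ within any factor less than $s/c$.*

Call a local solution *semidefinite* if there are a unit vector $b_0$ and vectors $b_{X,a}$, one for each variable $X$ and value $a$, such that

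$$\langle b_{X,a},b_0\rangle=\Pr[X=a],\qquad\langle b_{X,a},b_{Y,a'}\rangle=\Pr[X=a,\ Y=a'].$$

The second equality must hold in the distribution of every constraint containing $X$ and $Y$, including the case $X=Y$.

**PROPOSITION 4 (Raghavendra 2008).** *Suppose a system has optimum $s$ and a semidefinite local solution of value at most $c>0$. Under UGC, it is NP-hard to approximate systems with the same cost functions within any factor less than $s/c$.*

With scarce slack, passengers who enforce equality of two delays must also pay for those delays, so Proposition 3 is not directly available. We construct a semidefinite local solution instead. To this end we replace the phase step $+1$ by a random step with a heavy tail. Steps on many scales also appear in the ordering instances of Guruswami et al. (2008). The property we need is proved in Appendix B.

**LEMMA 6.** *Let $w\ge2$, and let $\xi\in\{1,\dots,w\}$ satisfy $\Pr[\xi\ge l]=1/l$. Let $g=\lceil110\pi H_w\rceil$. For every integer $j$, the number $z_j=\mathbb E\exp(2\pi\mathrm i\,j\xi/w)$ is a convex combination of $g$-th roots of unity.*

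**THEOREM 3.** *Assume UGC, and fix positive integers $k,S$ and $D\le T$. Let $L=\min\{D,\lfloor\sqrt T\rfloor\}$. It is NP-hard to approximate DMP on networks of type $(k,D,T,S)$ within any factor $\rho\ge1$ with*

$$\rho<\max\Big\{k\min\{D,S\},\ \ \frac{L}{2100\,H_L^2}\Big\}.$$

*Proof.* The indicator of $X\ne Y$ is the sum of the order constraints that penalize $X>Y$ and $Y>X$. By Proposition 3 and Lemma 2, order systems with largest value $\min\{D,S\}$ are therefore hard to approximate below $k\min\{D,S\}$. Apply Lemma 3 with $M$ a large constant multiple of the number of variables. This preserves the optimum up to the scaling by $T$ and a factor arbitrarily close to 1, which gives the first bound.

For the second bound we may assume $L\ge2$. Take the ramp instance with $m=h=1$, $w=L$ and $g$ as in Lemma 6. It has a single group, and $N<2L$.

If the group is not good, a schedule costs at least $T/g$. Otherwise it costs at least $TL/(gN)$ by Lemma 4. Hence $\mathrm{opt}\ge T/(2g)$.

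On each crossing, give the tail vehicle a uniform phase $\phi$ and the head vehicle the phase $\phi+\xi\bmod w$, with $\xi$ independent of $\phi$. Since $\xi\ge1$, the crossing can be missed only if $\phi+\xi\ge w$. This has probability $H_w/w$. As $L^2\le T$, the local solution has value at most

$$TH_L/L+2L\le3TH_L/L.$$

We show that it is semidefinite. By Lemma 6, write $z_j=\sum_r\alpha_{jr}\exp(2\pi\mathrm i\,r/g)$ with $\alpha_{jr}\ge0$ and $\sum_r\alpha_{jr}=1$. Consider the matrix indexed by $\mathbb Z_g\times\mathbb Z_w$ with entries

$$Q_{(e,\phi),(e',\phi')}=\frac1{w^2}\sum_{j=0}^{w-1}\sum_{r=0}^{g-1}\alpha_{jr}\cos2\pi\Big(\frac{r(e'-e)}g-\frac{j(\phi'-\phi)}w\Big).$$

Each summand is positive semidefinite, so $Q$ is the Gram matrix of some vectors $b_{e,\phi}$. By Fourier inversion,

$$Q_{(e,\phi),(e,\phi')}=\frac{\mathbf 1[\phi=\phi']}{w},\qquad Q_{(e,\phi),(e+1,\phi')}=\frac{\Pr[\xi\equiv\phi'-\phi \bmod w]}{w}.$$

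These are the required probabilities. The sums $\sum_\phi b_{e,\phi}$ are unit vectors, and consecutive sums have inner product 1. So they coincide, and serve as $b_0$. Delay sequences other than ramps receive the zero vector.

Every system with these cost functions is a DMP instance of type $(1,D,T,1)$ with one vehicle per variable. It is acyclic because crossings increase the stop number. Since $g\le350H_L$, Proposition 4 gives hardness below $L/(6gH_L)\ge L/(2100H_L^2)$. □

## 6. Conclusions

For fixed $k,D,T,S$, the best worst-case gap of a polynomial-size formulation of DMP that does not depend on the passenger numbers is $\Theta(\min\{kD,\ kS+\sqrt{kT}\})$. The cover cuts attain it. When slack is scarce, they improve substantially on the big-M models. When $S\ge D$, the big-M model is already within an additive $D/T$ of the best such formulation. If UGC holds and P ≠ NP, it is then equally close to the best polynomial-time algorithm.

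Two questions remain open. The first is the exact threshold inside $[kD,\ kD+D/T]$ when $S\ge D$. The second concerns arbitrary algorithms when $S<D$, where Theorems 1 and 3 agree only up to a factor $O(k\log^2 2T)$.

The lower bounds use large, specially constructed networks, and do not conflict with the small gaps observed in practice. They show that a guarantee of smaller order from a compact formulation must use more about the instance than $k$, $D$, $T$ and $S$.

## Appendix A: Proof of Proposition 2

We use two known results.

*Expanders* (Lubotzky et al. 1988). For infinitely many $\nu$ there is a 6-regular graph on $\nu$ vertices with girth at least $\frac23\log_5\nu$. Apart from one eigenvalue 1, all eigenvalues of its random walk matrix have absolute value at most $\sqrt5/3<3/4$.

*Lifting* (Kothari et al. 2017). For $f\ge0$ on $\{0,1\}^q$, let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ bits each. There are an absolute constant $c_0>0$, an integer $B=\Theta(\log q)$ and a function $\chi:\{0,1\}^B\times\{0,1\}^B\to\{0,1\}$ with the following property. If $f\ge0$ has mean 1, then the matrix

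$$M_f(\mathbf a,\mathbf a')=f\big(\chi(a_1,a'_1),\dots,\chi(a_q,a'_q)\big)$$

has nonnegative rank at least $2^{c_0B(\deg_+(f+1/q)-8\deg f)}$. Here $\deg f$ is the degree of $f$ as a multilinear polynomial.

Let $\Sigma$ be the domain of $\mathcal X$, and $r$ its largest number of variables in a constraint. Let $w$ be a common denominator of the local solution, and write $[w]=\{1,\dots,w\}$.

For each variable $X$, choose $\sigma_X:[w]\to\Sigma$ that maps the uniform distribution to the distribution of $X$. For a constraint $C$ on $X_1,X_2,\dots$, write its joint distribution as a table with $w$ equally likely rows. Column $i$ is a rearrangement of the values of $\sigma_{X_i}$. So there are permutations $\pi_i$ of $[w]$ such that row $\phi$ is $(\sigma_{X_i}(\pi_i(\phi)))_i$.

We choose constants $\ell$, $b$ and $\eta$ in this order, and then let $\nu$ grow.

**Step 1: a weighting with large optimum.** Let $V$ be the vertex set of the expander, and index the copies of each variable by $V^w$. Draw $\omega_1\in V^w$ uniformly. Obtain $\omega_{i+1}$ from $\omega_i$ by an independent $\ell$-step random walk in each coordinate.

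Let $\pi\omega$ be the tuple with $(\pi\omega)_{\pi(j)}=\omega_j$. Divide $W_C$ among the copies of $C$ according to the distribution of $((X_i,\pi_i\omega_i))_i$. Call the resulting system $\mathcal Y$.

The transition matrix on $V^w$ is within $(3/4)^\ell$ of the uniform averaging matrix in operator norm. Fix an assignment of $\mathcal Y$, and replace the transition matrices one at a time by averaging matrices. The probability of each tuple of values in $C$ changes by at most $r(3/4)^\ell$.

After this replacement, the values in $C$ are independent, and that of $X_i$ is the value of a uniformly random copy of $X_i$. The variables of a constraint are distinct. So the total cost is now the expected cost of a random assignment of $\mathcal X$. For a large constant $\ell$, we conclude that

$$\mathrm{opt}(\mathcal Y)\ge\mathrm{opt}(\mathcal X)-\varepsilon.\tag{10}$$

**Step 2: assignments from keys.** Give each vertex a *key* of $b$ bits, read as an integer. Let $\phi(\omega)$ be the first position of $\omega$ with the largest key. Assign the value $\sigma_X(\phi(\omega))$ to $(X,\omega)$.

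Let $f$ be the cost of this assignment in $\mathcal Y$ minus $(c+\varepsilon)$, as a function of the $q=b\nu$ key bits. By (10), $f\ge0$. Also $\deg f\le rwb$, and $f$ is bounded by a constant independent of $\nu$.

**Step 3: local distributions of keys.** This step follows the method of Charikar et al. (2009). Put $R=\lfloor\frac14\log_6\nu\rfloor$, so that the girth exceeds $2R$. Let $\kappa(u,v)=(1-\eta)^{\mathrm{dist}(u,v)}$ if $\mathrm{dist}(u,v)<R$, and $\kappa(u,v)=0$ otherwise.

For $U\subseteq V$, consider the subgraph formed by $U$ and the shortest paths between its pairs at distance below $R$. It has at most $|U|^2R$ vertices. Delete each of its edges independently with probability $\eta$, and let $\kappa'(u,v)$ be the probability that $u$ and $v$ are connected afterwards. The matrix $\kappa'$ is an average of matrices of equivalence relations, so it is positive semidefinite.

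By the girth bound, two vertices of $U$ are joined by at most one path with fewer than $R$ edges. It survives with probability $\kappa(u,v)$. Every other path between them starts with a path of exactly $R$ edges, and distinct such paths from $u$ have distinct ends. Hence

$$0\le\kappa'(u,v)-\kappa(u,v)\le|U|^2R(1-\eta)^R.$$

For some $\gamma'>0$ and all large $\nu$, the condition $|U|\le\nu^{\gamma'}$ implies $|U|^3R(1-\eta)^R\le\eta$. For all such $U$, the matrix $\kappa+\eta I$ is therefore positive semidefinite on $U$.

Draw $b$ independent centred Gaussian vectors on $U$ with this covariance, and use their signs as key bits. These distributions agree on intersections of sets $U$. They define a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\nu^{\gamma'}$. It maps 1 to 1, and it is nonnegative on nonnegative functions of at most $\nu^{\gamma'}$ bits.

**Step 4: the value of $\tilde{\mathbb E}f$.** With probability $1-o(1)$, the entries of $\omega_1$ are pairwise at distance at least $R$. Their keys are then independent and uniform. They are distinct except with probability $w^22^{-b}$, and, given that they are distinct, $\phi(\omega_1)$ is uniform.

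Corresponding entries of $\omega_1$ and $\omega_i$ are at distance at most $r\ell$. Their Gaussians have correlation at least $(1-\eta)^{r\ell}/(1+\eta)$. So all the $\omega_i$ have the same vector of keys, with probability tending to 1 as $\eta\to0$.

When these events hold, $\phi(\pi_i\omega_i)=\pi_i(\phi(\omega_1))$ for all $i$. The constraint then receives row $\phi(\omega_1)$ of its table. Choosing $b$ large and then $\eta$ small gives $\tilde{\mathbb E}f\le-\varepsilon/2$ for all large $\nu$.

In particular, $f$ is not identically zero. Let $\bar f$ be $f$ divided by its mean. That mean is bounded by a constant, so $\tilde{\mathbb E}(\bar f+1/q)<0$ for large $\nu$. Thus $\deg_+(\bar f+1/q)>\nu^{\gamma'}$. By lifting, $M_f$ has nonnegative rank at least $2^{\Omega(\nu^{\gamma'})}$.

**Step 5: embedding the matrix.** Let $V'=V\times(\{0,1\}^B)^b$. Index the copies in $\mathcal X[n]$ by $(V')^w$, so that $n=\nu^{O(1)}$.

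A row $\mathbf a$ of $M_f$ embeds $V$ in $V'$ by $v\mapsto(v,a_{v,1},\dots,a_{v,b})$. This carries $\mathcal Y$ to a weighting $W_{\mathbf a}$ with the same optimum.

A column $\mathbf a'$ gives each $(v,t_1,\dots,t_b)\in V'$ the key $(\chi(t_j,a'_{v,j}))_j$. As in Step 2, these keys define an assignment of $\mathcal X[n]$. At this assignment, $\mathrm{cost}_{W_{\mathbf a}}-(c+\varepsilon)$ equals $M_f(\mathbf a,\mathbf a')$.

By (10), a family $\mathcal F$ as in the statement gives a nonnegative factorization of $M_f$ with $|\mathcal F|$ terms. Hence $|\mathcal F|\ge2^{n^\gamma}$ for some $\gamma>0$. □

## Appendix B: Proofs of technical lemmas

**Proof of Lemma 3.** Join node 1 to a node $o$ by a direct-ride arc of slack $D-L$. Let $o'$ be a vehicle with a single node. Every other vehicle below is extended by a final direct-ride arc, of slack $L$ unless stated otherwise, to an end node of its own.

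A *tie* from $i$ to $j$ is a connection arc $(i,j)$, of zero slack unless stated otherwise, together with a passenger path of weight $TW+1$. This path starts with the arc and stays on the vehicle of $j$ until it ends.

For each variable $X$, create nodes $X^0,\dots,X^M$ on separate vehicles, and tie $X^\tau$ to $X^{\tau+1}$.

For each constraint $C$ and each $\tau=0,\dots,M-1$, create a path $n_1,n_1',\dots,n_\ell,n'_\ell$ of new nodes with zero slack. The arcs $(n_i,n_i')$ are connections, and the arcs $(n_i',n_{i+1})$ are direct rides. A *test path* of weight $W_C/M$ follows this path and continues to the end of its last vehicle.

Tie $X^\tau$ to $n_i$ if $\alpha_i=X$, and tie $n_i'$ to $X^{\tau+1}$ if $\beta_i=X$. Use $o$ for the constant $L$, and $o'$ for the constant 0. If $\alpha_1=\max\{X-1,0\}$, give slack 1 to the tie from $X^\tau$ to $n_1$, and slack $L-1$ to the final arc from $n_1$.

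Place the nodes of the test paths of step $\tau$ between the nodes $X^\tau$ and $X^{\tau+1}$, and place $o'$ and all end nodes last. This shows that the graph is acyclic and that its paths have $O(kM)$ arcs. Every passenger path has at most $k$ connections and slack at most $L$.

*(i)* Given an assignment, let each $X^\tau$ have the value of $X$. Give delay $L$ to $o$, and delay 0 to $o'$ and all end nodes.

If $C$ is satisfied, give both $n_i$ and $n_i'$ the delay $\max_{j\le i}\alpha_j$, which is at most $\beta_i$. If $C$ is violated, give $n_i$ the delay $\alpha_i$ and $n_i'$ the delay 0. In the second case some $\alpha_i$ is positive, so the test path misses a connection.

This is a schedule, and all ties cost zero. Each passenger on a test path pays $T$ if its constraint is violated, and 0 otherwise.

*(ii)* By (i), $\mathrm{OPT}\le TW$. So all ties cost zero in an optimal schedule. It follows that, for each $X$, the delays of $X^0,\dots,X^M$ are nondecreasing and at most $L$. They change in at most $L$ steps.

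Suppose the assignment given by the nodes $X^\tau$ violates $C$, and no variable of $C$ changes in step $\tau$. Then the test path misses a connection. Otherwise the ties would give $\alpha_i\le d_{n_i}\le d_{n'_j}\le\beta_j$ for all $i\le j$.

There are at most $nL$ steps in which any variable changes. Each other step contributes at least $T\,\mathrm{opt}/M$, which gives the first bound. For the second, note that the variables of a given constraint change in at most $2kL$ steps. Discarding these pairs of a constraint and a step loses at most $2kLTW/M$. □

**Proof of Lemma 6.** The case $j\equiv0\bmod w$ is trivial. By periodicity and conjugation, we may write $z=z_j=\mathbb E\,e^{\mathrm i\theta\xi}$ with $2\pi/w\le\theta\le\pi$. Since $\mathbb E\xi=H_w$, we have $|1-z|\le\theta H_w$.

Put $a=\pi/(2\theta)$, so that $1/2\le a\le w/4$. The interval $[a,3a]$ contains at least $a$ integers $l$. Each satisfies $1\le l<w$, $\cos\theta l\le0$ and

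$$\Pr[\xi=l+1]\ge\frac1{(l+1)(l+2)}\ge\frac1{35a^2}.$$

Let $\xi'$ be an independent copy of $\xi$. Count only the outcomes in which one of $\xi,\xi'$ equals 1 and the other equals such an $l+1$. As $\Pr[\xi=1]=1/2$, this gives

$$1-|z|^2=\mathbb E\big[1-\cos\theta(\xi-\xi')\big]\ge\frac1{35a}\ge\frac\theta{55}.$$

With $C=110H_w$ and $v=1-z$, we obtain

$$\operatorname{Re}v\ge1-|z|\ge|v|/C>0.$$

The convex hull of the $g$-th roots of unity contains 1 and the disc of radius $\cos(\pi/g)$. Moreover, $\cos^2(\pi/g)\ge1-C^{-2}$. Let $\mu=|v|^2/\operatorname{Re}v$.

If $\mu\le1$, write $z=(1-\mu)+\mu z'$ with $z'=1-v/\mu$. Then

$$|z'|^2=1-\frac{(\operatorname{Re}v)^2}{|v|^2}\le1-C^{-2},$$

so $z'$ is in the disc and $z$ is in the hull.

If $\mu>1$, then $|v|>1/C$. Hence $|z|^2\le|z|<1-C^{-2}$, and $z$ itself is in the disc. □
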